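# Fast Matrix Multiplication with Guard Rows: Optimal Padding and Rounding Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The most accurate seven-multiplication algorithm for $2\times2$ matrices amplifies root-mean-square (RMS) rounding noise by $5/3$ per recursion level, and no change of basis improves it. We show that this floor disappears once the recursion has a vanishing fraction of rows to spare. We fill those rows with linear combinations of the data that leave the product unchanged and cancel the directions in which the recursion is noisiest. For every real bilinear matrix-multiplication algorithm, we determine the optimal growth rate of the noise over all such paddings with polynomially bounded coefficients. It is the infimum of the coefficient functional $\Phi$ over all volume-preserving changes of the three operand spaces, including those that destroy the product. For the rank-7 class, the RMS factor per level falls from $5/3$ to $1.2603\ldots$. The construction also gives a worst-case result. With $N^{2+o(1)}$ extra operations in working precision, an unmodified Strassen or Winograd routine of size $N$ has first-order Frobenius error $O(N^{0.953})\,u\|A\|_F\|B\|_F$, where $u$ is the unit roundoff.

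## 1 Introduction and Positioning

A recursive matrix-multiplication routine handles sizes such as $N=2^\ell$, and smaller operands are usually padded with zeros. Zeros are only one choice. An extra row of $A$ may contain anything, because the corresponding row of $AB$ is discarded. In the cubic algorithm this choice has no effect. A Strassen-type algorithm adds the extra row to real rows before rounding, so its contents change the error. We ask what the padding should contain and how much the best choice gains.

The benchmark is due to Xie et al. [1]. They show that a coefficient functional $\Phi$ governs the mean-squared error in a model of block-scaled fp8 arithmetic. They certify that its minimum over rank-7 algorithms is $200/9$, attained at the scheme $T^*$ of Dumas, Pernet and Sedoglavic (DPS). Their sequel [2] also credits this minimum to Turner. At depth $\ell$ the resulting RMS error is $(5/3)^\ell\approx N^{0.737}$ times that of the cubic algorithm.

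Earlier stability work bounds the error of a given recursion, rescales its operands, or moves within its change-of-basis orbit [2–6]. Even the optimized worst-case bounds of DPS have exponents above 2, including those for their recent 48-multiplication scheme [6, 7]. Alternative-basis algorithms use a larger group of transformations, but they do so to save additions [8]. Redundant rows have served as checksums [9] and as a way to cancel algebraic cross terms [10].

Three ideas from elsewhere are close to our method. Tone reservation uses idle channels to cancel peaks in a transmitted signal [11]. Strassen's compression theorem and its refinements find large matrix products inside projected tensors [12, 13]; our Lemma 2 is a relative of these results with control of norms. Franks and Walter express Kempf–Ness minima as growth rates in tensor powers [14]. We know of no earlier result in which padding lowers an error exponent.

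We prove three results.

- **The optimal padding rate for every algorithm.** Theorem 1 identifies it with a finite-dimensional Kempf–Ness infimum, by an efficient construction and a matching lower bound.
- **An exact certificate for rank 7.** Theorem 5 evaluates this infimum. The RMS amplification falls from $N^{0.737}$ to $O(N^{0.334})$, with $(1+o(1))7^\ell$ multiplications for the full product.
- **A worst-case error exponent below one.** Theorem 7 accounts for every addition and multiplication in the standard floating-point model, with no statistical assumption.

Appendices A–C contain the remaining proofs.

## 2 The Padded Objective and Its Relaxation

### 2.1 Paddings and the Coefficient Functional

The index $i$ runs modulo 3. Operands, coefficient vectors and tensors carry the Frobenius norm, and linear maps carry the operator norm. Fix $n_1,n_2,n_3\ge2$ and put $d_i=n_in_{i+1}$. A decomposition $D$ is a list of $R$ triples of nonzero real vectors $U_{ir}$ with
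$$\operatorname{tr}(A_1A_2A_3)=\sum_{r=1}^R\prod_{i}\langle U_{ir},A_i\rangle ,\qquad A_i\in\mathbb R^{n_i\times n_{i+1}}.$$
As in [1], put $\lambda_r=\prod_i\|U_{ir}\|$ and $\Phi_\kappa(D)=\sum_r\lambda_r^\kappa$. We take $\kappa\ge1$. The main cases are $\Phi=\Phi_2$ and the growth factor $\Gamma=\Phi_1$.

In the model of [1], operand entries are independent, and encoded operands receive uncorrelated noise of relative size $s_q$. To leading order, the relative mean-squared error is then $2s_q^2\Phi/(n_1n_2n_3)$. The cubic algorithm has $\Phi=n_1n_2n_3$.

For linear maps $g=(g_1,g_2,g_3)$, let $gD$ be the list with vectors $g_iU_{ir}$. The functional $\Phi_\kappa$ makes sense for any such list. Depth-$\ell$ recursion is the decomposition $D^{\otimes\ell}$, with sizes $N_i=n_i^\ell$ and operand spaces $(\mathbb R^{d_i})^{\otimes\ell}$.

An **$\varepsilon$-padding** is a triple of linear maps
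$$\iota_i:\mathbb R^{M_i\times M_{i+1}}\to\mathbb R^{N_i\times N_{i+1}},\qquad(1-\varepsilon)N_i\le M_i\le N_i,$$
such that
$$\operatorname{tr}(\iota_1A_1\cdot\iota_2A_2\cdot\iota_3A_3)=\operatorname{tr}(A_1A_2A_3).$$
Each $\iota_i$ is necessarily injective. Write $|\iota|=\prod_i\|\iota_i\|$.

To multiply, we pad the inputs by $\iota_1$ and $\iota_2$, call the recursion once, and apply $\iota_3^\top$ to the transposed result. This yields the transposed product. The procedure is itself an exact decomposition,
$$D_\iota=\iota^\top D^{\otimes\ell},$$
with $R^\ell$ terms, so the error model applies to it unchanged.

### 2.2 The Relaxed Orbit

Let $\mathcal G$ be the group of triples of operators on the operand spaces with $|\det g_i|=1$, and define
$$\Psi_\kappa(D)=\inf_{g\in\mathcal G}\Phi_\kappa(gD).$$
For most $g$, the list $gD$ no longer computes a matrix product. The orbit studied in [1] uses only the *sandwiches* $g_i=X_i\otimes X_{i+1}^{-\top}$, which preserve it.

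Define the weights $p_r=\lambda_r^\kappa/\Phi_\kappa(D)$ and the trace-one matrices
$$\rho_i(D)=\sum_rp_r\,\frac{U_{ir}U_{ir}^\top}{\|U_{ir}\|^2}.$$
For a unit vector $v$ and $S\succ0$, Jensen's inequality gives $\log(v^\top Sv)\ge v^\top(\log S)v$. A second use of Jensen's inequality, with weights $p_r$, gives
$$\log\Phi_\kappa(hD)\ \ge\ \log\Phi_\kappa(D)+\frac\kappa2\sum_i\operatorname{tr}\big(\rho_i\log(h_i^\top h_i)\big)\tag{1}$$
for any list $D$ and invertible $h_i$.

It follows that $\Psi_\kappa(D)=\Phi_\kappa(D)$ when every $\rho_i$ is scalar. The converse also holds, since the derivative of $\log\Phi_\kappa$ along $h_i=e^{tH}$ is $\kappa\operatorname{tr}(\rho_iH)$.

At $T^*$ and $\kappa=2$, the certificate of [1] says that both *partial traces* of each $\rho_i$ are scalar. This property passes to Kronecker powers and makes the sum in (1) vanish for every sandwich. By de Groote's isotropy theorem [15, Part I], every $0$-padding is a sandwich. The optimum with no spare rows is therefore exactly $(200/9)^\ell$.

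However, the matrices $\rho_i(T^*)$ themselves have eigenvalues $(15,4,4,2)/25$, whose entropy is just under $1.58$ bits. In the model, $\rho_3^{\otimes\ell}$ is the normalized covariance of the output error. Almost all of the expected error thus lies in a fixed subspace of dimension $N^{1.58}$, out of $N^2$. This suggests that a few rows are enough to avoid it.

## 3 An Asymptotic Optimality Certificate

### 3.1 The Construction and Its Matching Lower Bound

**Theorem 1 (optimal padding).** Fix a decomposition $D$ and $\kappa\ge1$. Let $\varepsilon=\varepsilon_\ell\in(0,\frac12]$ and let $\ell\to\infty$.

(a) If $\log(1/\varepsilon)=o(\ell)$, there are $\varepsilon$-paddings with $|\iota|\le e^{o(\ell)}$ and
$$\Phi_\kappa(D_\iota)\le\Psi_\kappa(D)^\ell e^{o(\ell)}.$$
The maps $\iota_i$ and $\iota_i^\top$ can be applied in $d_i^\ell e^{o(\ell)}$ operations.

(b) If $\varepsilon\to0$, every sequence of $\varepsilon$-paddings with $|\iota|\le e^{O(\ell)}$ satisfies
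$$\Phi_\kappa(D_\iota)\ge\Psi_\kappa(D)^\ell e^{-o(\ell)}.$$

The construction rests on the following lemma, proved in Appendix A. It says that a padding can avoid any penalty whose log-determinant is small.

**Lemma 2 (guard rows).** Let $N_i\ge2$ be integers and $0<\varepsilon\le\frac12$. Put
$$V=N_1N_2N_3,\qquad\eta=\varepsilon/5,\qquad\sigma=\Big(\frac{\eta}{40\log V}\Big)^2,$$
and suppose $\sigma N_i\ge1$. Let $\Omega_i\succeq I$ act on $\mathbb R^{N_i\times N_{i+1}}$, with
$$\log\det\Omega_i\le\eta\sigma N_iN_{i+1}.$$
Then some $\varepsilon$-padding satisfies $\iota_i^\top\Omega_i\iota_i\preceq(10/\varepsilon)I$ for all $i$.

For $g\in\mathcal G$, let $G_{ij}=(g_i^{-\top})^{\otimes j}\otimes I$, acting on the first $j$ levels of the recursion.

**Proposition 3.** Fix $g\in\mathcal G$ and suppose $\log(1/\varepsilon)=o(\ell)$. There are $\varepsilon$-paddings with
$$\max_{i}\ \max_{0\le j\le\ell}\|G_{ij}\iota_i\|\le e^{o(\ell)}.\tag{2}$$
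Each $\iota_i$ is a Kronecker product of at most $\ell$ matrices of dimensions $e^{o(\ell)}$.

*Proof.* Put $\tau=\log(\ell/\varepsilon)$ and $m_0=\lceil\sqrt{\ell\tau}\rceil$. Then $\tau\to\infty$, $\tau=o(m_0)$ and $m_0=o(\ell)$. Split the levels into consecutive blocks of lengths between $m_0$ and $2m_0$. We pad each block by the fraction $\varepsilon/\ell=e^{-\tau}$.

Consider a block of length $m$, and define $G_{ij}$ within that block for $0\le j\le m$. The operators $G_{ij}^\top G_{ij}$ share a product eigenbasis. At a uniformly random basis vector, their log-eigenvalues form a random walk $S_0=0,S_1,\dots,S_m$. Its steps are independent and bounded in absolute value by a constant $c>0$. They have mean zero because $|\det g_i|=1$.

Set $t=c\sqrt{20m\tau}$. Let $\Omega_i$ be diagonal in this basis, with eigenvalue $\exp\big((\max_jS_j-t)_+\big)$. Then $\Omega_i\succeq I$ and $G_{ij}^\top G_{ij}\preceq e^t\Omega_i$.

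Hoeffding's inequality gives $\Pr(S_j\ge t)\le e^{-10\tau}$. Since $m\le e^\tau$,
$$d_i^{-m}\log\det\Omega_i\le cm^2e^{-10\tau}\le ce^{-8\tau}.$$
For this block, the parameters of Lemma 2 satisfy $\eta\sigma\ge c'e^{-5\tau}$ and $\sigma n_i^m\ge c'e^{-4\tau}2^m$ for a constant $c'>0$. The lemma therefore applies for large $\ell$. It gives a block padding with
$$\|G_{ij}\iota_i\|^2\le10e^{\tau+t}=e^{O(\sqrt{m\tau})}\qquad(0\le j\le m).$$

The Kronecker product of the block paddings is a padding. It retains at least a fraction $(1-\varepsilon/\ell)^\ell\ge1-\varepsilon$ of each dimension. A prefix of the levels meets every block in a prefix, and operator norms multiply. The left side of (2) is thus at most $\exp O(\ell\sqrt{\tau/m_0})=e^{o(\ell)}$. ∎

*Proof of Theorem 1(a).* We have $\iota_i^\top=(G_{i\ell}\iota_i)^\top g_i^{\otimes\ell}$, so (2) gives
$$\Phi_\kappa(D_\iota)\le e^{o(\ell)}\Phi_\kappa(gD)^\ell.$$
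The case $j=0$ bounds $|\iota|$. Applying the Kronecker factors one at a time gives the operation count. Finally, let $g$ run through a minimizing sequence, slowly enough that all error terms remain $o(\ell)$. ∎

The lower bound uses two facts. Write $\operatorname{gm}(a)$ for the geometric mean of the singular values of an injective map $a$. The three flattenings of a matrix-multiplication tensor $\mathcal M$ have scalar Gram matrices. Jensen's inequality with $v=\mathcal M/\|\mathcal M\|$ and $S=\bigotimes_ia_i^\top a_i$ therefore gives
$$\|(a_1\otimes a_2\otimes a_3)\mathcal M\|\ge\|\mathcal M\|\prod_i\operatorname{gm}(a_i).\tag{3}$$
The second fact is proved in Appendix B.

**Lemma 4.** We have $\Psi_\kappa(D)>0$. For all invertible operators $f_i$ on $(\mathbb R^{d_i})^{\otimes\ell}$,
$$\Phi_\kappa(fD^{\otimes\ell})\ge\Psi_\kappa(D)^\ell\prod_i\operatorname{gm}(f_i)^\kappa .$$

*Proof of Theorem 1(b).* We may assume $\varepsilon\le1/12$. Let $\mathcal M$ and $\mathcal M'=(\bigotimes_i\iota_i^\top)\mathcal M$ be the large and small multiplication tensors. For $a_i=\iota_i(\iota_i^\top\iota_i)^{-1}$, the tensor $(\bigotimes_ia_i)\mathcal M'$ is an orthogonal projection of $\mathcal M$. Applying (3) to $\mathcal M'$ gives
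$$|\iota|\ge\prod_i\operatorname{gm}(\iota_i)\ge\frac{\|\mathcal M'\|}{\|\mathcal M\|}\ge(1-\varepsilon)^{3/2}\ge0.87 .$$

Rescale the $\iota_i$ by scalars with product one so that each has norm $b=|\iota|^{1/3}$. Let $\Pi_i$ project onto $\ker\iota_i^\top$, which occupies at most a fraction $2\varepsilon$ of the dimensions. For $0<\theta\le1$, put
$$f_i=(\iota_i\iota_i^\top+\theta^2b^2\Pi_i)^{1/2}.$$
Then $\operatorname{gm}(f_i)\ge\theta^{2\varepsilon}\operatorname{gm}(\iota_i)$ and $\|f_iU\|\le\|\iota_i^\top U\|+\theta b\|U\|$. Multiplying the three norm bounds gives
$$\lambda_r(fD^{\otimes\ell})\le\lambda_r(D_\iota)+7\theta|\iota|\,\lambda_r(D^{\otimes\ell}).$$
By Lemma 4 and Minkowski's inequality,
$$0.87\,\theta^{6\varepsilon}\Psi_\kappa(D)^{\ell/\kappa}\le\Phi_\kappa(D_\iota)^{1/\kappa}+7\theta|\iota|\,\Phi_\kappa(D)^{\ell/\kappa}.$$

Put $\Lambda=20|\iota|\,(\Phi_\kappa(D)/\Psi_\kappa(D))^{\ell/\kappa}\ge1$ and choose $\theta=\Lambda^{-2}$. The last term becomes $0.35\Lambda^{-1}\Psi_\kappa(D)^{\ell/\kappa}$. Since $12\varepsilon\le1$, we obtain
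$$\Phi_\kappa(D_\iota)^{1/\kappa}\ge\tfrac12\Lambda^{-12\varepsilon}\Psi_\kappa(D)^{\ell/\kappa}.$$
The claim follows from $\log\Lambda=O(\ell)$ and $\varepsilon\to0$. ∎

Padding thus gives an exponential improvement for every realization with a nonscalar $\rho_i$, even one that is already optimal on its sandwich orbit.

### 3.2 The Rank-7 Class and Its Constants

**Theorem 5 (class-wide value).** Put $\alpha=3\kappa/2$, and let $s>1$ be the unique solution of $2s^{\alpha-1}(s-1)=1$. Every real rank-7 decomposition $D$ of $2\times2$ multiplication has
$$\Psi_\kappa(D)=\frac{1+6s^\alpha}{(s-1/4)^{3\alpha/4}}.$$
In particular, $\Psi_2\approx12.7075$ and $\Psi_1\approx9.347$.

*Proof.* Write $E_{ab}$ for the matrix units, and put
$$P_1=E_{11},\qquad P_2=E_{11}+E_{12},\qquad P_3=E_{11}-E_{21}.$$
One term of Strassen's decomposition is $(I,I,I)$. In each of the three positions, the other six vectors are $P_a$ and $I-P_a$ for $a=1,2,3$, up to order and sign. The basis $I,\ P_1-I/2,\ P_2-I/2,\ P_3-I/2$ has determinant $\pm1$.

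By de Groote's classification [15, Part II], $D$ is a sandwich of Strassen's decomposition, up to permutation and termwise rescaling with product one. The sandwich can be normalized to lie in $\mathcal G$. After such a rescaling, some $h\in\mathcal G$ therefore sends the vectors in each position, up to sign, to
$$e_0\quad\text{and}\quad\tfrac12e_0\pm e_a\quad(a=1,2,3).\tag{4}$$
Here $e_0,\dots,e_3$ are orthonormal, and $e_0$ occurs in the same term in all three positions.

Put $z=s-1/4$ and apply $\operatorname{diag}(z^{-3/8},z^{1/8},z^{1/8},z^{1/8})$ in each position. The squared norms become $z^{-3/4}$ once and $sz^{-3/4}$ six times. This gives the stated value of $\Phi_\kappa$.

At this point the off-diagonal entries of $\rho_i$ cancel between the two signs in (4). The diagonal entry at $e_a$, for $a\ge1$, is
$$\frac{2s^\alpha}{1+6s^\alpha}\cdot\frac{s-1/4}{s}=\frac14,$$
by the equation defining $s$. Since the trace is one, $\rho_i=I/4$. Inequality (1) now certifies global minimality. ∎

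The resulting growth rates per level are as follows.

| Recursion | $\Phi$ | $\Gamma$ | RMS factor $\sqrt{\Phi/8}$ |
|---|---|---|---|
| Classic Strassen | 32 | 14.828 | 2 |
| Best change of basis [1, 6] | 22.222 | 12.066 | 1.6667 |
| Best vanishing padding | 12.7075 | 9.347 | 1.2603 |
| Cubic, eight products | 8 | 8 | 1 |

The same rates are available for operands that fill the whole matrix.

**Corollary 6.** Multiplication of $2^\ell\times2^\ell$ matrices has an exact decomposition with $(1+o(1))7^\ell$ terms and $\Phi_\kappa\le\Psi_\kappa^\ell e^{o(\ell)}$, where $\Psi_\kappa$ is the value in Theorem 5.

*Proof.* Put $k=\lceil\sqrt\ell\rceil$ and cut each index range into $2^k$ equal parts. One $2^{-k}$-padded call of depth $\ell$ covers the $(2^k-1)^3$ block products that avoid the last parts. Fewer than $3\cdot4^k$ block products remain. Compute each by a $\frac12$-padded call of depth $\ell-k+1$.

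There are at most $(1+21(4/7)^k)7^\ell$ terms in total. The functional is additive over these $e^{o(\ell)}$ calls, and setting unused variables to zero cannot increase it. ∎

## 4 Worst-Case Floating-Point Error

We now drop the noise model. Every operation, including those in the padding, has relative error at most $u$, as does every stored constant. We exclude overflow and underflow.

A *rank-7 routine* evaluates the linear forms of a rank-7 decomposition by fixed sequences of additions and scalar multiplications, and recurses down to scalars. The usual Strassen and Winograd routines are examples.

**Theorem 7.** Fix a rank-7 routine. Let $N=2^\ell$ and $\varepsilon\in(0,\frac12]$ with $\log(1/\varepsilon)=o(\ell)$. There is an input-independent padding, applied in $N^{2+o(1)}$ operations, with the following property. For all square $A,B$ of size at most $(1-\varepsilon)N$, one padded call returns $\widehat C$ with
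$$\|\widehat C-AB\|_F\le N^{\log_2\nu+o(1)}\,u\,\|A\|_F\|B\|_F+O(u^2),$$
where $\nu=2(11/12)^{3/8}$ and $\log_2\nu<0.953$.

As usual, the constant in $O(u^2)$ may depend on $N$ and the operands.

*Proof.* We bound the pairing of the error with an arbitrary test matrix $A_3$. Put $A_1=A$, $A_2=B$ and $\tilde A_i=\iota_iA_i$, for a padding to be chosen below.

A node at depth $j$ is a word $r\in[7]^j$. Let $\tilde A_{i,r}$ be the block obtained by contracting the first $j$ levels of $\tilde A_i$ with $U_{ir_1},\dots,U_{ir_j}$. In exact arithmetic, this node returns $\tilde A_{1,r}\tilde A_{2,r}$.

To first order, the errors from different nodes add. The roundings at node $r$ change its result by a matrix $\Delta_r$ with
$$\|\Delta_r\|\le cu\|\tilde A_{1,r}\|\|\tilde A_{2,r}\|.$$
The constant $c$ depends only on the routine, because a node performs a fixed number of block operations and the Frobenius norm is submultiplicative. This perturbation changes the final pairing by $\operatorname{tr}(\Delta_r\tilde A_{3,r})$. The recursion therefore contributes at most
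$$cu\sum_{j=0}^\ell\ \sum_{r\in[7]^j}\ \prod_i\|\tilde A_{i,r}\|.\tag{5}$$

This expression is invariant under termwise rescaling with product one, so we may use the maps $h_i$ from (4). Appendix C proves
$$|v_0|^3+\sum_{a=1}^3\sum_\pm\big|\tfrac12v_0\pm v_a\big|^3\le2\Big(\tfrac{11}{12}v_0^2+v_1^2+v_2^2+v_3^2\Big)^{3/2}.\tag{6}$$
Define $g\in\mathcal G$ by
$$g_i^{-\top}=(11/12)^{-1/8}\operatorname{diag}\big(\sqrt{11/12},1,1,1\big)\,h_i^{-\top}.$$
With $v=h_i^{-\top}x$, inequality (6) becomes $\sum_r|\langle U_{ir},x\rangle|^3\le\nu\|g_i^{-\top}x\|^3$.

We tensorize this as in hypercontractivity arguments [16]. For any finite family of vectors $x_k$, Minkowski's inequality with exponent $3/2$ gives
$$\Big(\sum_r\Big(\sum_k\langle U_{ir},x_k\rangle^2\Big)^{3/2}\Big)^{2/3}\le\nu^{2/3}\sum_k\|g_i^{-\top}x_k\|^2 .$$
The one-level inequality thus holds for blocks as well as scalars. Applying it at levels $j,j-1,\dots,1$ gives
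$$\sum_{r\in[7]^j}\|\tilde A_{i,r}\|^3\le\nu^j\|G_{ij}\tilde A_i\|^3.$$
Choose the padding of Proposition 3 for this $g$. Hölder's inequality and (2) bound (5) by $\nu^\ell e^{o(\ell)}u\prod_i\|A_i\|$.

It remains to account for rounding in the padding maps. Applying one Kronecker factor $F$ to a vector $x$ has first-order error at most $e^{o(\ell)}u\|F\|\|x\|$, since $F$ has dimensions $e^{o(\ell)}$. There are at most $\ell$ factors, and their norms multiply to $\|\iota_i\|\le e^{o(\ell)}$. Exact matrix multiplication has bilinear norm one. These errors therefore contribute only $e^{o(\ell)}u\prod_i\|A_i\|$. ∎

No sharper analysis of unpadded Strassen or $T^*$ can give this bound in the same model. For both schemes, $\sum_r\prod_i|\operatorname{tr}U_{ir}|=14$. On $A=B=I$, the model allows errors of $\pm u$ in the leaf products that change the output trace by $14^\ell u$. The Frobenius error is then at least $14^\ell u/\sqrt N$, which exceeds $N^{2.30}u\|A\|_F\|B\|_F$.

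For comparison, the cubic algorithm has error factor $N$ with ordinary summation and $O(\log N)$ with pairwise summation.

## 5 Conclusion

The best error growth of a recursion is discontinuous in the fraction of spare rows. With none, it is governed by the sandwich orbit. With any subexponentially small fraction, it is governed by the full volume-preserving group. For rank 7, this replaces $5/3$ by $1.2603\ldots$.

The results are asymptotic, and we claim no gain at the one or two recursion levels used in present fp8 kernels. The lower bound covers one call with polynomially bounded padding maps; it does not cover every algorithm with $7^\ell$ multiplications. The exponent in Theorem 7 is an upper bound whose optimality remains open.

# Technical Appendix

## A Proof of the Guard-Row Lemma

We use two inequalities from [17].

- **Rademacher series.** Let $C_x$ be fixed $p\times q$ matrices and $\xi_x$ independent uniform signs. If $\|\sum C_xC_x^\top\|\le v$ and $\|\sum C_x^\top C_x\|\le v$, then
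$$\Pr\big(\|\textstyle\sum\xi_xC_x\|\ge t\big)\le(p+q)e^{-t^2/(2v)}.$$
- **Matrix Hoeffding.** Let $X_a$ be independent, centered, symmetric $p\times p$ matrices. If $X_a^2\preceq C_a^2$ for fixed symmetric $C_a$ with $\|\sum C_a^2\|\le v$, then
$$\Pr\big(\lambda_{\max}(\textstyle\sum X_a)\ge t\big)\le pe^{-t^2/(8v)}.$$

**Choosing the guard rows.** We use the randomized transform idea of [18]. On $\mathbb R^{N_i}$, take the orthogonal Hartley matrix
$$H_{xa}=N_i^{-1/2}(\cos+\sin)(2\pi xa/N_i),$$
which has $H_{xa}^2\le2/N_i$. With independent signs $\xi_x$ and independent Bernoulli($\eta$) variables $\beta_a$, put
$$q_a=\sum_x\xi_xH_{xa}e_x,\qquad E_i=\sum_a\beta_aq_aq_a^\top .$$
Choose the three projections $E_i$ independently. By Markov's inequality, $\operatorname{rank}E_i>4\eta N_i$ has probability at most $1/4$.

**Removing heavy columns.** For a subspace $Y\subseteq\mathbb R^{N_{i+1}}$, let $\Omega_Y$ be the compression of $\Omega_i$ to $\mathbb R^{N_i}\otimes Y$. Put $W_Y=I-\Omega_Y^{-1}$, so that $0\preceq W_Y\preceq I$. For a unit vector $y\in Y$, let $W_{Y,y}$ be the compression of $W_Y$ to $\mathbb R^{N_i}\otimes y$. The Schur-complement identity gives
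$$\frac{\det\Omega_{Y\cap y^\perp}}{\det\Omega_Y}=\det(I-W_{Y,y})\le e^{-\operatorname{tr}W_{Y,y}}.$$

Start with $Y=\ker E_{i+1}$. While some $y$ has $\operatorname{tr}W_{Y,y}>\sigma N_i$, choose one by a fixed rule and replace $Y$ by $Y\cap y^\perp$. Eigenvalue interlacing gives $1\le\det\Omega_Y\le\det\Omega_i$, so there are at most $\eta N_{i+1}$ removals.

Call the final space $Y_{i+1}$ and the final operator $W$. Both depend only on $E_{i+1}$.

**Controlling the remaining penalty.** Condition on $E_{i+1}$ and put $B_x=W^{1/2}(e_x\otimes I_{Y_{i+1}})$. By construction,
$$\sum_xB_xB_x^\top=W\preceq I,\qquad\sum_xB_x^\top B_x\preceq\sigma N_iI.$$
Define
$$Z_a=W^{1/2}(q_a\otimes I)=\sum_x\xi_xH_{xa}B_x.$$
Since $\sigma N_i\ge1$, this is a Rademacher series with $v=2\sigma$. Its two dimensions sum to at most $V$. A union bound shows that $\|Z_a\|^2\le16\sigma\log V$ for all $a$, except with probability $V^{-2}$.

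Fix such signs. Since $\sum_aZ_aZ_a^\top=W$, matrix Hoeffding applies to $X_a=(\eta-\beta_a)Z_aZ_a^\top$ with $v=16\sigma\log V$. For $t=\eta/2$ we have $t^2/(8v)>3\log V$. Put $\Pi=(I-E_i)\otimes I$. Except with a further probability $V^{-2}$,
$$W^{1/2}\Pi W^{1/2}=(1-\eta)W+\sum_aX_a\preceq(1-\eta/2)I.$$
The operator $\Pi W\Pi$ has the same nonzero eigenvalues. On the range of $\Pi$, it follows that
$$T_i:=\Pi\,\Omega_{Y_{i+1}}^{-1}\Pi\succeq(\eta/2)I.\tag{7}$$

The total failure probability over the three positions is at most $3/4+6V^{-2}<1$. Fix a successful outcome. Then (7) holds for every $i$, and $\dim Y_i\ge(1-5\eta)N_i=(1-\varepsilon)N_i$.

**Filling the guard rows.** Put $M_i=\lceil(1-\varepsilon)N_i\rceil$ and choose isometries $J_i:\mathbb R^{M_i}\to Y_i$. For an operand $A_i$, let $A_i^\circ=J_iA_iJ_{i+1}^\top$. This lies in the range of $\Pi$, because $Y_i\subseteq\ker E_i$. Define
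$$\iota_iA_i=\Omega_{Y_{i+1}}^{-1}T_i^{-1}A_i^\circ\ \in\ \mathbb R^{N_i}\otimes Y_{i+1}.$$
Then $\Pi\iota_iA_i=A_i^\circ$, so only the guard rows have changed. By (7),
$$\langle\iota_iA_i,\Omega_i\iota_iA_i\rangle=\langle A_i^\circ,T_i^{-1}A_i^\circ\rangle\le\frac{10}{\varepsilon}\|A_i\|^2 .$$

Finally, let $Q_i$ project onto $Y_i$. As matrices, $(\iota_iA_i)Q_{i+1}=\iota_iA_i$ and $Q_i(\iota_iA_i)=A_i^\circ$. Inserting these projections into the trace gives
$$\operatorname{tr}(\iota_1A_1\cdot\iota_2A_2\cdot\iota_3A_3)=\operatorname{tr}(A_1^\circ A_2^\circ A_3^\circ)=\operatorname{tr}(A_1A_2A_3).$$
Hence $\iota$ is an $\varepsilon$-padding. ∎

## B Proof of Lemma 4

For $g\in\mathcal G$, the triangle inequality and (3) give $\Phi_1(gD)\ge\|\mathcal M\|$. Since $\Phi_\kappa\ge R^{1-\kappa}\Phi_1^\kappa$, we have $\Psi_\kappa(D)>0$.

The infimum may be unattained, so we penalize it as in Ekeland's principle [19]. Put
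$$L(g)=\sum_i\log\max(\|g_i\|,\|g_i^{-1}\|).$$
This function is nonnegative and subadditive, and its sublevel sets are compact. It satisfies $L(g^{-1})=L(g)$ and $L(g^{\otimes\ell})=\ell L(g)$.

For $\zeta>0$, let $g_\zeta$ minimize $\log\Phi_\kappa(gD)+\zeta L(g)$ on $\mathcal G$. For every fixed $g\in\mathcal G$,
$$\zeta L(g_\zeta)\le\log\frac{\Phi_\kappa(gD)}{\Psi_\kappa(D)}+\zeta L(g).$$
The first term on the right can be made arbitrarily small. Thus $\zeta L(g_\zeta)\to0$ as $\zeta\to0$.

Multiply one component of $g_\zeta$ on the left by $e^{tH}$, with $H$ symmetric and traceless. Minimality gives
$$\kappa\,|\operatorname{tr}(\rho_i(g_\zeta D)H)|\le\zeta\|H\|.$$
Hence $\rho_i(g_\zeta D)=I/d_i+O(\zeta)$. For fixed $\ell$, the list $(g_\zeta D)^{\otimes\ell}$ therefore has $\rho_i=I/d_i^\ell+O(\zeta)$.

By homogeneity, assume $|\det f_i|=1$. Apply (1) to $(g_\zeta D)^{\otimes\ell}$ with $h=f(g_\zeta^{\otimes\ell})^{-1}$. Each $\log(h_i^\top h_i)$ is traceless and has norm at most $2L(f)+2\ell L(g_\zeta)$. Consequently,
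$$\log\Phi_\kappa(fD^{\otimes\ell})\ge\ell\log\Psi_\kappa(D)-O(\zeta)\big(L(f)+\ell L(g_\zeta)\big).$$
Letting $\zeta\to0$ proves the lemma. ∎

## C Proof of Inequality (6)

By homogeneity and continuity, take $v_0=1$. Put $t=(v_1^2+v_2^2+v_3^2)^{1/2}$. For real $x$,
$$|\tfrac12+x|^3+|\tfrac12-x|^3=\tfrac14+3x^2+2(|x|-\tfrac12)_+^3 .$$
The function $(x-\frac12)_+^3/x^2$ is nondecreasing for $x>0$, so
$$\sum_a(|v_a|-\tfrac12)_+^3\le(t-\tfrac12)_+^3.$$
It therefore suffices to show that
$$\varphi(t):=\big(t^2+\tfrac{11}{12}\big)^{3/2}-\tfrac78-\tfrac32t^2\ \ge\ (t-\tfrac12)_+^3 .$$

The tangent bound $(1+y)^{3/2}\ge1+\frac32y$, at $y=t^2-\frac1{12}$, gives $\varphi\ge0$. This settles $t\le\frac12$.

For $t\ge\frac12$ we have $t^4+\frac{11}{12}t^2\ge(t^2+\frac14)^2$. Hence
$$\varphi'(t)=3t\sqrt{t^2+\tfrac{11}{12}}-3t\ge3(t-\tfrac12)^2 .$$
Integrating from $\frac12$ completes the proof. ∎
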